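# Oracle complexity of mean-risk efficient frontiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-risk stochastic programs are usually solved for a whole range of trade-off weights, and parametric cutting plane methods do this by reusing cuts. We determine how much such reuse can save. We consider bounded, convex, Lipschitz costs on a convex subset of the Euclidean unit ball of $\mathbb R^n$, and count only second-stage solves, each of which returns a value and a subgradient for one sampled scenario. For the mean-CVaR objective at a fixed level, $n\ge2$ and small $\varepsilon$, we prove that
$$\Theta\big(\min\{n^{1/4},\varepsilon^{-1/2}\}\,\varepsilon^{-2}\big)$$
solves are necessary and sufficient, in the worst case, to find with probability $2/3$ an $\varepsilon$-optimal solution for every weight. In fixed dimension the entire frontier therefore has the same order of complexity as one point. In contrast, methods that solve all scenarios of a sample of predetermined size at each trial point need $\Omega(\varepsilon^{-5/2})$ solves already for $n=2$. The upper bound holds for any two expectation objectives with such costs, and covers the mean-Gini model.

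**Key words.** Stochastic programming, mean-risk objectives, efficient frontier, oracle complexity, parametric cutting plane algorithms.

## 1. Introduction

We study one-parameter families of stochastic programs
$$V(\lambda)=\min\{F_\lambda(x)=\mathbb E[f_\lambda(x,\omega)]:\ x\in X\},\qquad f_\lambda=(1-\lambda)f_0+\lambda f_1,\quad \lambda\in[0,1]. \tag{1}$$
Here $X$ is a non-empty compact convex subset of the Euclidean unit ball of $\mathbb R^n$. For $i=0,1$, the function $f_i(\cdot,\omega)$ is convex on $X$, $|f_i|\le1$, and a subgradient $\pi_i(x,\omega)$ of norm at most one is specified at every $x\in X$. Both $f_i$ and $\pi_i$ are jointly measurable. We assume neither smoothness nor strong convexity.

Our motivation comes from mean-risk models. Let $f(x,\omega)$ be a convex cost, such as the total cost of a two-stage stochastic linear program. We call the program *normalized* if $X$ is as above, $0\le f\le1$, and the specified subgradients of $f$ have norm at most one. For a fixed $\alpha\in(0,1)$, consider
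$$\min\{(1-\lambda)\mathbb E[f(x,\omega)]+\lambda\,\mathrm{CVaR}_\alpha[f(x,\omega)]:\ x\in X\},\qquad\lambda\in[0,1], \tag{2}$$
where $\mathrm{CVaR}_\alpha[Y]=\min_z\{z+\mathbb E[(Y-z)_+]/(1-\alpha)\}$ [17]. After appending $z$ to $x$ and rescaling, (2) is an instance of (1).

Problem (2) is also the mean-quantile deviation (mean-QDEV) problem of Ahmed [2], over the range of weights for which he shows that convexity is preserved. Ahmed proposed parametric cutting plane algorithms that keep their cuts as $\lambda$ varies, and found them much faster than solving for each weight separately (cf. [19] for linear costs). We ask how large this saving can be for the best possible algorithm.

We measure effort in *solves*. In one solve, an algorithm chooses a point $x\in X$ and a scenario, and receives the corresponding function values and subgradients. The scenario is either a new independent draw or one drawn earlier. In a two-stage program, a solve is one second-stage linear program. Algorithms know $X$ and may be adaptive and randomized, but they learn about scenarios only through solves. The goal is an *$\varepsilon$-frontier*: a map $\hat x:[0,1]\to X$ such that $\hat x(\lambda)$ is $\varepsilon$-optimal for the weight $\lambda$, for every $\lambda$.

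For one weight, $\Theta(\varepsilon^{-2})$ solves are necessary and sufficient in the worst case, whatever the dimension [12,13]. Since $V$ is concave, $O(\varepsilon^{-1/2})$ well-chosen weights describe the frontier, and this many may be needed [6,18]. Treating them separately takes order $\varepsilon^{-5/2}$ solves, up to logarithms. We know of no better bound in the literature for nonsmooth costs. Related work treats smooth strongly convex solution paths [4], the memory needed for warm starts [14], and warm starts across sample sizes for a single objective [15].

In this paper we show that the cost of the frontier, relative to that of one point, is
$$m=\min\{n^{1/4},\ \varepsilon^{-1/2}\}. \tag{3}$$
In Section 2 we prove that (2) requires $\Omega(m\varepsilon^{-2})$ solves for $n\ge2$ and small $\varepsilon$. We also prove that parametric cutting plane methods that sweep through a sample of predetermined size require $\Omega(\varepsilon^{-5/2})$ solves. In Sections 3 and 4 we develop an algorithm for (1) that uses $O(m\varepsilon^{-2})$ solves, so the bounds match with no logarithmic gap. Like the center of gravity method, the algorithm computes means of log-concave densities, and we make no claim about its arithmetic cost.

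## 2. Lower bounds for mean-risk frontiers

In this section we build two-stage linear programs whose frontiers contain many unrelated estimation problems. Each one is a biased-coin problem of the kind used for a single objective in [1].

Let $d,k\ge1$ be integers, and let $r>0$ and $\gamma\in(0,1]$ satisfy
$$r\le\frac1{4\max\{k^2,\sqrt d\}},\qquad r\gamma\ge\frac{160\,\varepsilon}{\alpha}. \tag{4}$$
A decision is a pair $(s,y)\in[0,1]\times[-1,1]^d$. We identify it with the point $x=(s/2,\ y/(2\sqrt d))$ of the unit ball, padded with zeros if $n>d+1$.

The instance depends on a hidden matrix $\chi\in\{-1,1\}^{k\times d}$. A scenario consists of a type and $k$ pairs $(I_j,\xi_j)$, all mutually independent. The type is *low* with probability $\alpha$ and *high* otherwise. The index $I_j$ is uniform on $\{1,\dots,d\}$, and $\xi_j\in\{-1,1\}$ satisfies $\mathbb E[\xi_j\mid I_j=i]=\gamma\chi_{ji}$. With $s_j=j/k$, put
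$$Q=\max_{1\le j\le k}\{2s_js-s_j^2+r\xi_jy_{I_j}\},\qquad
f=\begin{cases}(1-s)/4&\text{if the type is low},\\ 3/4+\alpha Q/8&\text{if the type is high}.\end{cases} \tag{5}$$
In each scenario $f$ is a maximum of $k$ affine functions, and so it is the value of a linear program with fixed and complete recourse. A solve returns the gradient of the first maximizing piece. We have $|Q|\le5/4$, and all gradients with respect to $x$ have norm less than one. Thus the program is normalized.

**Lemma 1.** *Suppose that (4) holds.*

*(i) The result of a solve at $(s,y)$ is determined by the type of the scenario and at most two of its pairs, whose indices depend only on $s$.*

*(ii) An $\varepsilon$-frontier of (2) yields, without further solves, a matrix that agrees with $\chi$ in at least nine tenths of its entries.*

*Proof.* The $j$th piece of $Q$ differs from $s^2-(s-s_j)^2$ by at most $r$. If $j'\ne j$ and $s_j$ lies in the closed interval between $s$ and $s_{j'}$, then $(s-s_{j'})^2\ge(s-s_j)^2+k^{-2}$. Since $2r<k^{-2}$, piece $j'$ is then not maximal. Only the nearest grid point on either side of $s$ can therefore give a maximal piece, which proves (i). At $s=s_j$ only piece $j$ is maximal.

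Every high cost exceeds every low cost, so $\mathrm{CVaR}_\alpha[f]=3/4+\alpha\mathbb E[Q]/8$. With $w=1-(1-\lambda)\alpha$, the objective of (2) is
$$(1-w)(1-s)/4+w\,(3/4+\alpha\mathbb E[Q]/8).$$
As $\lambda$ varies, $w$ ranges over $[1-\alpha,1]$. Hence some weight $\lambda_j$ gives $w=1/(1+\alpha s_j)\ge1/2$. At this weight the objective is a constant plus $(\alpha w/8)(\mathbb E[Q]-2s_js)$. Moreover,
$$\mathbb E[Q]-2s_js\ge-s_j^2+\frac{r\gamma}{d}\sum_i\chi_{ji}y_i,$$
with equality at $s=s_j$. An $\varepsilon$-optimal solution for $\lambda_j$ thus satisfies
$$\varepsilon\ge\frac{\alpha r\gamma}{16d}\sum_i(1+\chi_{ji}y_i)\ge\frac{10\varepsilon}{d}\sum_i(1+\chi_{ji}y_i).$$
Guess $\chi_{ji}=1$ if $y_i<0$, and $\chi_{ji}=-1$ otherwise. All terms of the sum are non-negative, and each wrong guess contributes at least one. This proves (ii). □

**Theorem 1.** *Let $n\ge2$ and $0<\varepsilon\le\alpha/1280$. Suppose that, for every normalized two-stage stochastic linear program in $\mathbb R^n$, an algorithm uses at most $T$ solves and returns an $\varepsilon$-frontier of (2) with probability at least $2/3$. Then $T\ge c_\alpha m\varepsilon^{-2}$, where $c_\alpha>0$ depends only on $\alpha$.*

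*Proof.* Take
$$d=\min\Big\{n-1,\Big\lfloor\Big(\frac{\alpha}{1280\varepsilon}\Big)^2\Big\rfloor\Big\},\quad k=\lfloor d^{1/4}\rfloor,\quad r=\frac1{4\sqrt d},\quad\gamma=\frac{640\varepsilon\sqrt d}{\alpha}\le\frac12.$$
Then (4) holds. Draw $\chi$ uniformly. By Lemma 1(ii), the algorithm guesses the entries of $\chi$ with an expected error fraction of at most $\frac13+\frac23\cdot\frac1{10}=\frac25$.

We bound the same fraction from below by Assouad's method (cf. [20]). Let each solve reveal the type and the pairs named in Lemma 1(i), which can only help the algorithm. Let $N_j$ be the number of scenarios whose $j$th pair is revealed, so that $\sum_jN_j\le2T$. Let $P_\chi$ be the law of the transcript, and let $\chi^{ji}$ be $\chi$ with entry $(j,i)$ reversed.

For fixed $\chi$, a newly revealed pair is independent of the past. The chain rule for relative entropy gives
$$\mathrm{KL}(P_\chi\|P_{\chi^{ji}})=\frac{\mathbb E_\chi[N_j]}{d}\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{3\gamma^2\,\mathbb E_\chi[N_j]}{d}.$$
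By the inequalities of Pinsker and Jensen, the total variation distance between these two laws, averaged over $\chi$, $j$ and $i$, is at most $\Delta=\sqrt{3\gamma^2T/(kd)}$. The expected error fraction is at least $(1-\Delta)/2$. Hence $\Delta\ge1/5$, that is,
$$T\ge\frac{kd}{75\gamma^2}=\frac{k\alpha^2}{75\cdot640^2\,\varepsilon^2}.$$
Finally, $k/m$ is bounded below by a positive constant depending only on $\alpha$. □

Call an algorithm a *sweep method* if it draws a sample whose size $N$ is fixed in advance and solves all $N$ scenarios at each trial point. The algorithms of [2], applied to a sample average approximation, are of this kind.

**Proposition 1.** *If the algorithm in Theorem 1 is a sweep method, then $T\ge c'_\alpha\varepsilon^{-5/2}$ for some $c'_\alpha>0$, even when $n=2$.*

*Proof.* First take $d=k=1$, with $r$ and $\gamma$ given by the formulas above. A scenario has only one pair, so the preceding argument applies with $N$ in place of $2T$. It gives $N=\Omega(\varepsilon^{-2})$.

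Next take $d=1$, $\gamma=1$, $k=\lfloor\sqrt{\alpha/(640\varepsilon)}\rfloor$ and $r=1/(4k^2)$. Then (4) holds, and $\xi_j=\chi_{j1}$ in every scenario. There are at most $T/N$ trial points, and together they reveal at most $2T/N$ entries of $\chi$. The other entries remain uniform. Thus $(k-2T/N)/(2k)\le2/5$, which gives $T\ge Nk/10$. □

To attain the bound of Theorem 1, an algorithm must therefore use far fewer than $\varepsilon^{-2}$ scenarios at most of the weights when $n$ is small. The next section provides the tool for this.

## 3. Aggregating cuts with small relative error

Our algorithm will work with differences of cuts. Near the optimum these differences are small on average, but their gradients need not be small, because the costs are nonsmooth. We therefore need error bounds in terms of function values rather than gradient norms.

### 3.1. Two inequalities

We say that a density $p$ on $\mathbb R^n$ is of *class $\sigma$* if $p(x)\propto\exp(-\|x\|^2/(2\sigma^2)-\varphi(x))$ for a finite convex function $\varphi$. Such a density satisfies the Poincaré inequality
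$$\mathbb V_p[v]\le\sigma^2\,\mathbb E_p\|\nabla v\|^2 \tag{6}$$
for every locally Lipschitz, square integrable $v$, where $\mathbb V$ denotes variance. This is a standard consequence of the Brascamp–Lieb inequality [3].

**Lemma 2.** *Let $p$ be of class $\sigma$, let $h:\mathbb R^n\to\mathbb R$ be convex and $L$-Lipschitz, and let $\eta>0$ satisfy $\tau:=3\eta\sigma L\le1$. Then*
$$-\eta^{-1}\log\mathbb E_p[e^{-\eta h}]\ge\mathbb E_p[h]-\tau\,\mathbb E_p|h|.$$

*Proof.* Let $w$ be any $L$-Lipschitz function, with median $w_0$. The function $v=(w-w_0)|w-w_0|^{1/2}$ has median zero. A mean and a median differ by at most one standard deviation, so (6) gives
$$\mathbb E_p|w-w_0|^3=\mathbb E_p[v^2]\le2\mathbb V_p[v]\le\tfrac92\sigma^2L^2\,\mathbb E_p|w-w_0|.$$
By the Cauchy–Schwarz inequality, and because $\mathbb E_p|w-w_0|\le\mathbb E_p|w|$,
$$\mathbb V_p[w]\le\big(\mathbb E_p|w-w_0|\ \mathbb E_p|w-w_0|^3\big)^{1/2}\le3\sigma L\,\mathbb E_p|w|. \tag{7}$$

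For $s\ge0$ the density $p_s\propto pe^{-sh}$ is again of class $\sigma$. Put $a(s)=\mathbb E_{p_s}|h|$. Applying (7) to $h$ and to $|h|$ gives $a'(s)=-\mathrm{Cov}_{p_s}(|h|,h)\le3\sigma L\,a(s)$. Thus $\Lambda(s)=\log\mathbb E_p[e^{-sh}]$ satisfies
$$\Lambda''(s)=\mathbb V_{p_s}[h]\le3\sigma L\,a(0)e^{3\sigma Ls}.$$
Integrating twice and using $e^\tau-1-\tau\le\tau^2$ yields $\Lambda(\eta)\le-\eta\mathbb E_p[h]+\eta\tau a(0)$. □

The second inequality is a standard martingale bound. We write $\mathbb E_t$ for expectation conditional on everything observed before step $t$.

**Lemma 3.** *Let $W_1,\dots,W_N$ be adapted, with $|W_t|\le B$, and let $0<\rho\le1$ and $l>0$. With probability at least $1-e^{-l}$,*
$$\sum_tW_t\le\sum_t\big(\mathbb E_tW_t+\rho\,\mathbb E_t|W_t|\big)+Bl/\rho.$$

*Proof.* With $s=\rho/B$ we have $e^{sW_t}\le1+sW_t+s\rho|W_t|$. Hence the products of the factors $\exp(s(W_t-\mathbb E_tW_t-\rho\mathbb E_t|W_t|))$ form a supermartingale. Apply Markov's inequality. □

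### 3.2. A rule for choosing trial points

Let $M$ be a known continuous convex function on $X$, and let convex $L$-Lipschitz functions $h_1,\dots,h_N$ on $\mathbb R^n$ be revealed one at a time. We choose trial points by exponential weights with a Gaussian prior and a constraint on the mean (cf. [9]). Let $p^0$ be the density of $\mathcal N(0,\sigma^2I)$, and define
$$A_t(\theta)=\frac1\eta\log\int\exp\Big(\eta\theta^Tx-\eta\sum_{i\le t}h_i(x)\Big)p^0(x)\,dx,\qquad D_t(\theta)=\min_{x\in X}\{tM(x)+\theta^Tx\}.$$
The function $A_t$ is smooth and strictly convex, and it grows quadratically because the $h_i$ are Lipschitz. The function $D_t$ is concave and Lipschitz. So $A_{t-1}-D_t$ has a unique minimizer $\theta_t$. The $t$th *trial point* $x_t$ is the mean of the density
$$p_t(x)\propto p^0(x)\exp\Big(\eta\theta_t^Tx-\eta\sum_{i<t}h_i(x)\Big), \tag{8}$$
which is of class $\sigma$. Since $x_t=\nabla A_{t-1}(\theta_t)$, the optimality condition for $\theta_t$ says that $x_t$ belongs to $X$ and attains the minimum defining $D_t(\theta_t)$.

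**Proposition 2.** *Let $\tau=3\eta\sigma L\le1$ and $0<\delta\le\sigma$, and let $G$ be a standard Gaussian vector. For every sequence $h_1,\dots,h_N$ and every $x\in X$,*
$$\sum_t\big(M(x_t)+\mathbb E_{p_t}[h_t]-\tau\mathbb E_{p_t}|h_t|\big)\le NM(x)+\sum_t\mathbb E_G[h_t(x+\delta G)]+\frac K\eta,$$
*where $K=1/(2\sigma^2)+n\log(\sigma/\delta)$.*

*Proof.* Put $\Phi_t=\min_\theta(A_t-D_t)(\theta)$, so that $\Phi_0\le0$. For any $\theta$, convexity of $A_{t-1}$ gives
$$\begin{aligned}(A_{t-1}-D_{t-1})(\theta)&\ge A_{t-1}(\theta_t)+(\theta-\theta_t)^Tx_t-(t-1)M(x_t)-\theta^Tx_t\\&=(A_{t-1}-D_t)(\theta_t)+M(x_t).\end{aligned}$$
Also $A_t(\theta_t)-A_{t-1}(\theta_t)=\eta^{-1}\log\mathbb E_{p_t}[e^{-\eta h_t}]$. By Lemma 2,
$$\Phi_t\le(A_t-D_t)(\theta_t)\le\Phi_{t-1}-M(x_t)-\mathbb E_{p_t}[h_t]+\tau\mathbb E_{p_t}|h_t|.$$
The left side of the claim is therefore at most $-\Phi_N$.

The relative entropy of $\mathcal N(x,\delta^2I)$ with respect to $p^0$ is at most $K$. Jensen's inequality then gives
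$$A_N(\theta)\ge\theta^Tx-\sum_t\mathbb E_G[h_t(x+\delta G)]-K/\eta.$$
Together with $D_N(\theta)\le NM(x)+\theta^Tx$, this bounds $-\Phi_N$ as required. □

We shall take $h_t=u_t+\kappa|u_t|$ with $u_t$ affine, and $\eta$ of order $\kappa/\sigma$. Quadratic corrections to linear losses are familiar in online learning [5], where they lead to an additive term proportional to $n$. Here the choice $\sigma=n^{-1/2}$ makes that term proportional to $\sqrt n$, up to the logarithm in $K$. This square root is what allows us to match Theorem 1.

## 4. Generating efficient frontiers

We solve (1) at $\lambda=0$ and $\lambda=1$, and then at midpoints of dyadic intervals. Each midpoint inherits the cuts of the two endpoints, and only a correction is sampled. Averages of sampled cuts appear in [8,11]. Sampling the corrections to an interpolant is the multilevel idea of Heinrich [7], and evaluating one scenario at both a current and a stored point is the variance reduction device of [10].

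### 4.1. Solving for one weight

Put $\pi_\lambda=(1-\lambda)\pi_0+\lambda\pi_1$. One solve provides the *cut*
$$\ell_\lambda^{x,\omega}(y)=f_\lambda(x,\omega)+\pi_\lambda(x,\omega)^T(y-x).$$
It is $1$-Lipschitz on $\mathbb R^n$. On $X$ it lies below $f_\lambda(\cdot,\omega)$ and has absolute value at most $3$.

Let $\psi(s)=s(1+\log(1/s))$ for $0<s\le1$, and $\psi(s)=1$ for $s\ge1$. This function is non-decreasing and satisfies $\psi(s)\le\min\{1,2s^{3/4}\}$.

Algorithm 1 treats a weight $c=(a+b)/2$ after $a$ and $b$ have been treated. A bar denotes the average over these two weights, as in $\bar M=(M_a+M_b)/2$. For $c\in\{0,1\}$, all terms involving $a$ and $b$ are omitted, and barred quantities are zero.

---

**Algorithm 1** Sampled cuts for a weight $c$, with parameters $0<6\zeta\le\delta\le1$ and $\beta'\in(0,1)$.

1. Set $\kappa=\zeta/\delta$, $\sigma=\max\{\delta,n^{-1/2}\}$, $\eta=\kappa/(108\sigma)$, $l=\log(4/\beta')$ and
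$$N=\big\lceil600\,\zeta^{-2}\big(\psi(\delta\sqrt n)+\delta l\big)\big\rceil.$$
2. For $t=1,\dots,N$:
   - Compute the trial point $x_t$ of Section 3.2 from $M=\bar M$ and $h_1,\dots,h_{t-1}$.
   - Draw a new scenario $\omega$. Independently, draw $x^a$ and $x^b$ uniformly from the stored lists of trial points of $a$ and $b$.
   - Solve scenario $\omega$ at $x_t$, $x^a$ and $x^b$, and set
$$u_t=\ell_c^{x_t,\omega}-\tfrac12\big(\ell_a^{x^a,\omega}+\ell_b^{x^b,\omega}\big),\qquad h_t=u_t+\kappa|u_t|.$$
3. Store the trial points, their average $\hat x_c$, the convex model $M_c=\bar M+N^{-1}\sum_th_t$, and its minimum $v_c=\min_XM_c$.

---

For the analysis, write $\langle\cdot\rangle$ for the average over $t=1,\dots,N$, and define
$$L_c=\big\langle\mathbb E_\omega[\ell_c^{x_t,\omega}]\big\rangle,\qquad R_c=F_c-L_c,\qquad B_c=M_c-L_c.$$
The expectation is over a new scenario, with the trial points held fixed. Thus $L_c$ is the exact average cut, $R_c\ge0$ is its slack on $X$, and $B_c$ is the error of the model.

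**Proposition 3.** *Let $X_0\subset X$ be a fixed set of at most $1/\zeta$ points. Conditionally on all earlier runs, the following hold together with probability at least $1-\beta'$.*

*(i) $B_c\ge\bar B-4\zeta$ on $X$.*

*(ii) $v_c\ge F_c(\hat x_c)+\min_X\bar B-4\zeta$.*

*(iii) On $X_0$, we have $B_c\le\bar B+3\kappa(R_c+\bar R)+5\zeta$ if $0<c<1$, and $B_c\le9\kappa+5\zeta$ if $c\in\{0,1\}$.*

*Proof.* Define $u_t^\circ(x)=\mathbb E_t[u_t(x)]$ and $r_t(x)=\mathbb E_t|u_t(x)|$ for $x\in\mathbb R^n$. Then
$$\langle u_t^\circ\rangle=L_c-\bar L,\qquad u_t^\circ(x_t)=F_c(x_t)-\bar L(x_t),\qquad B_c-\bar B=\langle h_t-u_t^\circ\rangle. \tag{9}$$
The affine function $u_t$ is $2$-Lipschitz, and $|u_t|\le6$ on $X$. By (6), $\mathbb E_p|u_t|\le8$ for every density $p$ of class $\sigma$ with mean in $X$.

We shall apply Proposition 2 to $h_t$ and to the two auxiliary sequences
$$h_t'=u_t-u_t^\circ+\kappa|u_t|,\qquad h_t''=u_t^\circ-u_t+\kappa r_t.$$
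All three are convex and $6$-Lipschitz, so we take $L=6$ and $\tau=\kappa/6$. Averaging over $x+\delta G$ leaves their affine parts unchanged, and so increases each function by at most $2\kappa\delta=2\zeta$. Also $K/\eta\le108\,\psi(\delta\sqrt n)/\zeta\le N\zeta$. For each of the three sequences, denoted $g_t$, and its own densities $p_t$ with means $y_t$, Proposition 2 therefore gives
$$\big\langle M(y_t)+\mathbb E_{p_t}[g_t]-\tau\mathbb E_{p_t}|g_t|\big\rangle\le M(x)+\langle g_t(x)\rangle+3\zeta\qquad(x\in X). \tag{10}$$
We use four events, each failing with probability at most $e^{-l}=\beta'/4$.

*Two uniform estimates.* We derive these from (10), as is done with other regret bounds in [12,16]. Take $M=0$, and let $g_t$ be $h_t'$ or $h_t''$. Pointwise, $\mathbb E_tg_t=\kappa r_t$ and $\mathbb E_t|g_t|\le3r_t$. The density $p_t$ is determined before step $t$. Hence $W_t=\mathbb E_{p_t}[\tau|g_t|-g_t]$ satisfies
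$$|W_t|\le48,\qquad\mathbb E_tW_t\le-\tfrac\kappa2\mathbb E_{p_t}[r_t],\qquad\mathbb E_t|W_t|\le6\,\mathbb E_{p_t}[r_t].$$
Lemma 3 with $\rho=\kappa/12$ gives $\langle W_t\rangle\le576\,l/(\kappa N)\le\zeta$. By (10),
$$\langle h_t'\rangle\ge-4\zeta\quad\text{and}\quad\langle h_t''\rangle\ge-4\zeta\qquad\text{on }X. \tag{11}$$
In view of (9), the first inequality is (i).

*The trial points.* Take $M=\bar M$ and $g_t=h_t$, so that $y_t=x_t$. Since $|h_t|\le2|u_t|$ and $\mathbb E_{p_t}|u_t|\ge|u_t(x_t)|$,
$$\mathbb E_{p_t}[h_t]-\tau\mathbb E_{p_t}|h_t|\ge Y_t:=u_t(x_t)+\tfrac\kappa2|u_t(x_t)|.$$
Thus (10) gives $v_c\ge\langle\bar M(x_t)+Y_t\rangle-3\zeta$. We have $|Y_t|\le2|u_t(x_t)|\le12$. Lemma 3 for $-Y_t$, with $\rho=\kappa/4$, gives
$$\langle Y_t\rangle\ge\langle u_t^\circ(x_t)\rangle-48\,l/(\kappa N)\ge\langle u_t^\circ(x_t)\rangle-\zeta.$$
By (9), $v_c\ge\langle F_c(x_t)+\bar B(x_t)\rangle-4\zeta$. Convexity of $F_c$ yields (ii).

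*The points of $X_0$.* Apply Lemma 3 to $|u_t(x)|$ with $\rho=1$, and take a union bound over $X_0$. This gives
$$\langle|u_t|\rangle\le2\langle r_t\rangle+\frac{6(l+\log(1/\zeta))}{N}\le2\langle r_t\rangle+\delta\qquad\text{on }X_0.$$
The last step uses $\delta\ge\zeta$ and
$$\log(1/\zeta)\le(\delta/\zeta)^2(1+\log(1/\delta))\le\delta\,\psi(\delta\sqrt n)/\zeta^2.$$
Combining this with (9) and the second inequality in (11), we obtain $B_c-\bar B\le3\kappa\langle r_t\rangle+5\zeta$ on $X_0$.

If $c\in\{0,1\}$, then $r_t\le3$ on $X$. Otherwise $f_c=(f_a+f_b)/2$, and so
$$u_t=\tfrac12\big(f_a-\ell_a^{x^a,\omega}\big)+\tfrac12\big(f_b-\ell_b^{x^b,\omega}\big)-\big(f_c-\ell_c^{x_t,\omega}\big).$$
Each bracket is non-negative on $X$. Hence $\langle r_t\rangle\le\bar R+R_c$, and (iii) follows. □

### 4.2. A parametric cutting plane algorithm

The function $V$ is concave and $2$-Lipschitz. For an interval $J=[a,b]$ with midpoint $c$, let the *gap* of $J$ be the largest amount by which $V$ exceeds its chord on $J$. Put
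$$d_J=V(c)-\tfrac12\big(V(a)+V(b)\big)\ge0.$$
By concavity, the gap is at most $\min\{1,2d_J\}$, and it does not increase on passing to a subinterval. Moreover, $d_J$ is $|J|/4$ times the difference of the chord slopes on the two halves of $J$. These slopes lie in $[-2,2]$ and are non-increasing along $[0,1]$. Summing over the dyadic intervals of *depth* $j$, that is, of length $2^{-j}$, gives
$$\sum_Jd_J\le2^{-j}. \tag{12}$$

Algorithm 2 passes an upper estimate of the gap to Algorithm 1 as the parameter $\delta$. A typical interval of depth $j$ has gap of order $4^{-j}$. Depth $j$ then costs roughly $2^j\min\{1,4^{-j}\sqrt n\}\,\varepsilon^{-2}$ solves, which is largest when $2^j=n^{1/4}$.

Given $\varepsilon$ and a failure probability $\beta$, set
$$\nu=\frac{\varepsilon}{304},\qquad j_0=\log_2m,\qquad\zeta_j=\frac\nu{40}\big(2^{-j/8}+2^{-|j-j_0|/8}\big),\qquad\beta_j=\frac{\beta}{4^{j+1}}.$$
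These choices ensure that
$$\zeta_0+\sum_{j\ge0}\zeta_j\le\nu,\qquad2\beta_0+\sum_{j\ge0}2^j\beta_j=\beta. \tag{13}$$

---

**Algorithm 2** A parametric cutting plane algorithm for the family (1).

1. Run Algorithm 1 for $c=0$ and $c=1$ with $(\delta,\zeta,\beta')=(1,\zeta_0,\beta_0)$. Place $J=[0,1]$ in a queue, with $\delta_J=1$.
2. While the queue is not empty:
   - Remove its first interval $J=[a,b]$. Let $j$ be its depth and $c$ its midpoint.
   - Run Algorithm 1 for $c$ with $(\delta,\zeta,\beta')=(\delta_J,\zeta_j,\beta_j)$, and set $\hat d_J=v_c-(v_a+v_b)/2$.
   - If $\hat d_J\le76\nu$, accept $J$ and set $\hat x(\lambda)=\hat x_c$ on $J$. Otherwise append both halves of $J$ to the queue, each with the parameter $\min\{1,3\hat d_J\}$.
3. Return $\hat x$ and the piecewise linear interpolant $\hat V$ of the values $v_c$.

---

The algorithm is stopped, with arbitrary output, if it is about to exceed the number of solves stated below.

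**Theorem 2.** *There is an absolute constant $C$ with the following property. For every instance of (1), every $\varepsilon\in(0,1]$ and every $\beta\in(0,1)$, Algorithm 2 uses at most*
$$C\,\frac{\min\{n^{1/4},\varepsilon^{-1/2}\}+\log(1/\beta)}{\varepsilon^2}$$
*solves. With probability at least $1-\beta$, it returns an $\varepsilon$-frontier with at most $C\varepsilon^{-1/2}$ pieces, and $|\hat V-V|\le\varepsilon$ on $[0,1]$.*

*Proof.* We analyze the algorithm without the limit on solves. Let $\mathcal G$ be the finest uniform dyadic grid in $[0,1]$ with spacing at least $2\nu$. Fix a minimizer $x^*_\lambda$ of $F_\lambda$ for each $\lambda\in\mathcal G$, and let $X_0$ be the set of these points. Then $|X_0|\le1/\nu\le1/\zeta_j$ for all $j$. By construction, $228\nu\le\delta_J\le1$ for every queued interval.

By (13), with probability at least $1-\beta$ the conclusions of Proposition 3 hold in every run. We argue on this event.

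*Step 1: lower estimates.* Induction on the depth, using Proposition 3(i), (ii) and (13), shows that every treated weight $c$ satisfies
$$v_c\ge F_c(\hat x_c)-4\nu\ge V(c)-4\nu. \tag{14}$$
Since $R_c=F_c-M_c+B_c$ and $M_c\ge v_c$, it follows that
$$0\le R_c\le S_c:=F_c-V(c)+4\nu+B_c\qquad\text{on }X. \tag{15}$$
If $c$ is the midpoint of $J$, then $S_c=\bar S+(B_c-\bar B)-d_J$. Proposition 3(iii) now gives
$$B_c-\bar B\le3\kappa\big(2\bar S+B_c-\bar B\big)+5\zeta\qquad\text{on }X_0,$$
where $\kappa$ and $\zeta$ are the parameters of this run. As $\kappa\le1/6$ and $\bar S\ge0$,
$$B_c-\bar B\le12\kappa\bar S+10\zeta\qquad\text{on }X_0. \tag{16}$$
At the two end weights, $B_0,B_1\le14\zeta_0$ on $X_0$.

*Step 2: upper estimates.* We claim that every treated weight $\lambda$ belongs to $\mathcal G$ and satisfies
$$v_\lambda\le V(\lambda)+34\nu, \tag{17}$$
and that every queued interval $J$ has gap at most $\delta_J$. For $\lambda\in\mathcal G$ we have
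$$v_\lambda\le M_\lambda(x^*_\lambda)\le V(\lambda)+B_\lambda(x^*_\lambda).$$
This proves (17) for $\lambda\in\{0,1\}$. Also, $[0,1]$ has gap at most one, and its midpoint lies in $\mathcal G$. We continue by induction on the depth.

Let $\lambda\in\mathcal G$ be the midpoint of $J_k$, where $J_0\supset\dots\supset J_k$ are queued intervals of depths $0,\dots,k$. Suppose that each $J_i$ has gap at most $\delta_i:=\delta_{J_i}$. Evaluate all functions on $X$ at the point $x^*_\lambda$. Let $b_i$ and $s_i$ be the values at $\lambda$ of the linear interpolants of $B$ and $S$ between the endpoints of $J_i$, and put $b_{k+1}=B_\lambda$.

Since $F$ is affine in the weight and $F_\lambda(x^*_\lambda)=V(\lambda)$, the definition of $S$ gives
$$s_i\le\delta_i+4\nu+b_i.$$
Let $w_i\in[0,1]$ be the value at $\lambda$ of the tent function that vanishes at the endpoints of $J_i$ and equals one at its midpoint $c_i$. Then
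$$b_{i+1}-b_i=w_i(B_{c_i}-\bar B),\qquad w_i\bar S\le s_i,$$
where the bars refer to the endpoints of $J_i$. The inequality holds because $S\ge0$ and both interpolation coefficients are at least $w_i/2$. By (16),
$$b_{i+1}\le b_i+12\frac{\zeta_i}{\delta_i}(\delta_i+4\nu+b_i)+10\zeta_i.$$
As long as $b_i\le34\nu$, we have $4\nu+b_i\le\delta_i$, and hence $b_{i+1}\le b_i+34\zeta_i$. Starting from $b_0\le14\zeta_0$ and using (13), we obtain $b_{k+1}\le34\nu$. This proves (17) for $\lambda$.

For $J=J_k$, inequalities (14) and (17) give $|\hat d_J-d_J|\le38\nu$. If $J$ is split, then $\hat d_J>76\nu$, and therefore
$$2d_J\le3\hat d_J\le6d_J,\qquad d_J>38\nu. \tag{18}$$
The first inequality shows that the parameters of the two halves bound their gaps. The last inequality and (12) give $2^{-k}>38\nu$. So the midpoints of the halves, which are multiples of $2^{-k-2}$, lie in $\mathcal G$. The induction is complete, and it also shows that the algorithm terminates.

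*Step 3: accuracy.* Let $J$ be accepted, with midpoint $c$. Then $d_J\le114\nu$. By (14) and (17), $F_c(\hat x_c)\le V(c)+38\nu$.

Subtract the chord of $V$ on $J$ from the function $\lambda\mapsto F_\lambda(\hat x_c)$. The difference is affine, non-negative at both endpoints, and at most $152\nu$ at $c$. It is thus at most $304\nu=\varepsilon$ throughout $J$. Since $V$ lies above its chord, $\hat x_c$ is $\varepsilon$-optimal for every $\lambda\in J$. Similarly, $|\hat V-V|\le34\nu+2d_J\le\varepsilon$ on $J$.

*Step 4: number of solves.* At depth $j$ there are at most $2^j$ queued intervals. By (12) and (18), their parameters satisfy
$$\sum_J\delta_J\le24\cdot2^{-j}. \tag{19}$$
Since $\delta_J\ge228\nu=3\varepsilon/4$, their number is at most $\min\{2^j,32\cdot2^{-j}/\varepsilon\}$. Summing over $j$ gives $O(\varepsilon^{-1/2})$ intervals in all.

In both cases of (3) we have $\psi(\delta_J\sqrt n)\le\min\{1,2(m^2\delta_J)^{3/4}\}$. When $m=\varepsilon^{-1/2}$, this follows from $m^2\delta_J\ge3/4$. By Hölder's inequality and (19), the sum at depth $j$ satisfies
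$$\sum_J\psi(\delta_J\sqrt n)\le\min\{2^j,\ 22\,m^{3/2}2^{-j/2}\}\le22\,m\,2^{-|j-j_0|/2}.$$
Also $\zeta_j^{-2}=O(\varepsilon^{-2})\min\{2^{j/4},2^{|j-j_0|/4}\}$. Each step of Algorithm 1 uses at most three solves, and each end weight costs no more than the run at depth zero. The total is therefore
$$O(\varepsilon^{-2})\sum_{j\ge0}\Big(m\,2^{-|j-j_0|/4}+2^{-3j/4}\log\frac4{\beta_j}\Big)=O\Big(\frac{m+\log(1/\beta)}{\varepsilon^2}\Big).$$
For $C$ large enough, the limit on solves is not reached on the event considered. □

### 4.3. Examples

Consider a normalized program with cost $f$, and take $f_0=f$.

**Mean-CVaR and mean-QDEV.** Append $z\in[0,1]$ to the decision and put $f_1=z+(f-z)_+/(1-\alpha)$. Dividing the variables by $\sqrt2$ and multiplying the costs by $(1-\alpha)/2$ gives an instance of (1) in dimension $n+1$. Discarding $z$ from a frontier of this instance, computed to accuracy $(1-\alpha)\varepsilon/2$, gives an $\varepsilon$-frontier of (2).

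**Semideviation from a target.** For $\mathbb E[f]+\lambda\mathbb E[(f-z)_+]$ with a fixed target $z\in[0,1]$, put $f_1=f+(f-z)_+$ and halve the costs.

**Gini mean difference.** Let $\Gamma[Y]=\mathbb E[(Y'-Y)_+]$, where $Y'$ is an independent copy of $Y$. Then $\mathbb E[Y]+\Gamma[Y]=\mathbb E[\max\{Y,Y'\}]$. For $\mathbb E[f]+\lambda\Gamma[f]$, treat a pair of independent scenarios as one scenario and put $f_1=\max\{f(x,\omega),f(x,\omega')\}$. This doubles the number of solves.

Theorems 1 and 2 now give the following result.

**Corollary 1.** *Consider normalized programs, weights $\lambda\in[0,1]$, and success probability $2/3$.*

*(i) For fixed $\alpha\in(0,1)$, $n\ge2$ and $0<\varepsilon\le\alpha/1280$, the least worst-case number of solves needed for an $\varepsilon$-frontier of the mean-CVaR, or mean-QDEV, problem (2) is*
$$\Theta\big(\min\{n^{1/4},\varepsilon^{-1/2}\}\,\varepsilon^{-2}\big),$$
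*with constants depending only on $\alpha$. The same holds within the class of two-stage stochastic linear programs.*

*(ii) For all $n\ge1$ and $0<\varepsilon\le1$, the upper bound also holds for the mean-Gini objective and for the first-order semideviation from a target.*

The central semideviation treated in [2] has an expectation inside its integrand and is not of the form (1). Theorem 2 does not cover it, and we leave the complexity of its frontier open.

## References

1. A. Agarwal, P. L. Bartlett, P. Ravikumar, and M. J. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Transactions on Information Theory*, 58:3235–3249, 2012.
2. S. Ahmed. Convexity and decomposition of mean-risk stochastic programs. *Mathematical Programming*, 106:433–446, 2006.
3. H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389, 1976.
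4. Q. Dong, P. Grigas, and V. Gupta. Beyond discretization: Learning the optimal solution path. Preprint, 2024.
5. T. van Erven and W. M. Koolen. MetaGrad: Multiple learning rates in online learning. In *Advances in Neural Information Processing Systems 29*, 2016.
6. J. Giesen, J. Müller, S. Laue, and S. Swiercy. Approximating concavely parameterized optimization problems. In *Advances in Neural Information Processing Systems 25*, 2012.
7. S. Heinrich. Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*, Lecture Notes in Computer Science 2179, pages 58–67. Springer, 2001.
8. J. L. Higle and S. Sen. Stochastic decomposition: An algorithm for two-stage linear programs with recourse. *Mathematics of Operations Research*, 16:650–669, 1991.
9. D. van der Hoeven, T. van Erven, and W. Kotłowski. The many faces of exponential weights in online learning. In *Conference on Learning Theory*, 2018.
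10. R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *Advances in Neural Information Processing Systems 26*, 2013.
11. G. Lan, A. Nemirovski, and A. Shapiro. Validation analysis of mirror descent stochastic approximation method. *Mathematical Programming*, 134:425–458, 2012.
12. A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19:1574–1609, 2009.
13. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
14. S. Pan, A. Castellano, Z. Shen, and E. Mallada. Memory-computation tradeoffs in semi amortized parametric optimization. arXiv:2607.20769, 2026.
15. R. Pasupathy and Y. Song. Adaptive sequential SAA for solving two-stage stochastic linear programs. arXiv:2012.03761, 2020.
16. A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. In *Conference on Learning Theory*, 2017.
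17. R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *The Journal of Risk*, 2:21–41, 2000.
18. G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48:337–361, 1992.
19. A. Ruszczyński and R. J. Vanderbei. Frontiers of stochastically nondominated portfolios. *Econometrica*, 71:1287–1297, 2003.
20. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
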